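# Bayes-optimal scaling laws in extensive-width networks without the cavity method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Barbier used a heuristic cavity argument to obtain fixed-point equations and scaling laws for learning a one-hidden-layer network with $k=\Theta(d)$ orthonormal features. We give proofs that need none of its assumptions. The error decomposition and both scaling laws follow, at full strength, from a one-page proof that $\varepsilon^{\rm BO}=\Theta(\sum_i\min(v_i^2,d/n))$. The sharp error formula is false as stated: when all features are learned, it is off by a constant factor. We prove it whenever only $o(d)$ features have non-negligible signal-to-noise ratio, and also for independent features at $n=\Theta(d^2)$. In the first case we identify every individual overlap if the error vanishes. If it does not, our upper bound on the overlaps is sharp only on average.

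## 1 Introduction

A network whose features have decreasing importance is a simple model for neural scaling laws. Result 1 of Nguyen and Barbier [1] describes its Bayes-optimal learning curve when the width is proportional to the dimension. Their derivation assumes Gaussian cavity fields, concentration of each overlap, and weak coupling between features. We know of no proof of it. Two questions arise.

**Q1.** *Can the scaling laws be proved without analysing the posterior?*

**Q2.** *When are the fixed-point equations exact?*

**Paper organization.** Section 1.1 fixes the model. Section 2 states the results, Section 3 discusses them, and Section 4 derives them. Section 5 lists what remains open. The appendices prove the mutual information formula used for Q2.

### 1.1 Problem setup

**Notations.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of a Hilbert space, by default $L^2(\mathcal N(0,I_d))$. The relations $A\asymp B$ and $A\sim B$ mean $A=\Theta(B)$ and $A/B\to1$. Constants may depend on the activation and the noise level. Superscripts $0$ and $1$ mark the teacher and a posterior sample. A bar denotes centring by the posterior mean.

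**Teacher and dataset.** Put $\sigma_w(x)=\sigma(w\cdot x)$ and $f_W=\sum_{i\le k}v_i\sigma_{w_i}$. The student sees $n$ pairs $(x_\mu,y_\mu)$ with
$$y_\mu=f_W(x_\mu)+\sqrt\Delta\,z_\mu .$$
Inputs and noises are independent standard Gaussians, and $\Delta>0$ is fixed. The Bayes-optimal error is $\varepsilon^{\rm BO}=\mathbb E\|f_W-\hat f\|^2$, where $\hat f$ is the posterior mean. The hypotheses are those of [1].

*(H1) Regime.* $d\to\infty$, $k=\Theta(d)$, $k\le d$ and $n\gg d$.

*(H2) Readouts.* $v_1\ge\dots\ge v_k\ge0$ are known, and $|v|=1$.

*(H3) Weights.* The rows $w_i$ of $W$ form a uniformly random orthonormal family.

*(H4) Activation.* $\sigma$ is differentiable, $\sigma$ and $\sigma'$ are square-integrable under $\mathcal N(0,1)$, and the Hermite coefficients $\mu_0,\mu_1,\mu_2$ vanish, as in the statement of Result 1. Rescaling the labels, we take $\|\sigma\|=1$.

### 1.2 Contributions

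**A direct proof of the scaling laws (answers Q1).** A covering argument and one integration by parts give the order of the error for every readout.

**The range of the fixed-point equations (answers Q2).** We refute the sharp formula in its stated generality and prove two corrected versions. The proof also justifies the potential that [1] guesses in order to choose among solutions.

### 1.3 Additional related works

**Bayes-optimal networks.** Dense readouts were treated by replicas in [2]. The exponents appear for multi-index models in [3]. For quadratic networks, regression is reduced to Gaussian denoising in [4, 5], and we make a similar reduction.

**Spiked tensors.** Our single-feature formula is a version of the tensor PCA formula [6, 7]. Fixed rank is covered by [8, 9]. Here the rank grows, and we use none of these results.

**Methods.** Lemma 7 is a form of the adaptive interpolation of Barbier and Macris [10]. Its use with one-sample increments and a conditional central limit theorem follows Reeves and Pfister [11]. Appendix C uses successive cancellation with a mismatched decoder, a standard idea in information theory; see [15] for mismatched decoding.

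## 2 Main results

Let $a_\ell=\mu_\ell^2/\ell!$ and $g(x)=\sum_{\ell\ge3}a_\ell x^\ell$. Then $(\sigma_w,\sigma_u)=g(w\cdot u)$, $|g(x)|\le|x|^3$ and $g'(1)=\|\sigma'\|^2<\infty$. Set
$$\kappa(q)=-q-\ln(1-q),\qquad h(x)=\tfrac12\ln(1+x/\Delta),\qquad N=\sum_i\min(d,nv_i^2).$$

Let $m_\sigma(\lambda)$ denote a maximizer of $\lambda g-\kappa$ on $[0,1)$. Let $m_\sigma^-$ and $m_\sigma^+$ be the smallest and largest ones, with $m_\sigma^\pm(\infty)=1$. They vanish below $\lambda_\sigma=\inf\kappa/g\in[\frac12,\infty)$ and are positive above it. As $\lambda\to\infty$ they tend to $1$, so the stationarity condition $q=\lambda(1-q)g'(q)$ gives
$$\lambda\,[1-g(m_\sigma(\lambda))]\to1.\tag{1}$$
The equations of [1] are
$$q_i=m_\sigma\Big(\frac{nv_i^2/d}{\Delta+\varepsilon}\Big),\qquad \varepsilon=\mathcal E(q):=\sum_iv_i^2(1-g(q_i)),\tag{2}$$
and the effective width is $k_c=|\{i:q_i>0\}|$.

We select a solution by minimizing $nh(\mathcal E(q))+\frac d2\sum_i\kappa(q_i)$. Every minimizer solves (2): it remains a minimizer when the concave function $h$ is replaced by its tangent, and the problem then separates. Write $\varepsilon(n)$ for its error. We are *away from transitions* if $\varepsilon(n')\sim\varepsilon(n)$ whenever $n'\sim n$.

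**A note on overlaps.** Overlaps require symmetry breaking. For example, $\mathbb E\,w_i^0\cdot w_i^1=0$ for all $n$ if $\sigma$ is even. A *hint* of strength $t$ on feature $i$ is the extra observation $\sqrt{td}\,w_i+Z$, with $Z$ standard Gaussian. We write $q_i^{\rm BO}$ for any limit point of $\mathbb E\,w_i^0\cdot w_i^1$ with this hint, as $d\to\infty$ and then $t\downarrow0$. The error $\varepsilon^{\rm BO}$ involves no hint.

**Theorem 1.** *Assume (H1)–(H4).*

1. ***Feature overlaps and Bayes-optimal error.*** *Suppose $N=o(d^2)$, away from transitions. Then $\varepsilon^{\rm BO}\sim\varepsilon$. If $\varepsilon\to\bar\varepsilon$ and $i=i(d)$ satisfies $nv_i^2/d\to s\in[0,\infty]$, then*
$$m_\sigma^-\Big(\frac s{\Delta+\bar\varepsilon}\Big)\le q_i^{\rm BO}\le m_\sigma^+\Big(\frac s\Delta\Big).\tag{3}$$
*The average overlap of any block of $\Theta(N/d)$ features with $1\lesssim nv_j^2/d\le s<\infty$ is at most $m_\sigma^+(s/(\Delta+\bar\varepsilon))$.*

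2. ***Decomposition of the error.*** *With no further assumption, every solution of (2) satisfies*
$$\varepsilon^{\rm BO}\asymp\frac Nn\asymp\frac{k_cd}n+\sum_{j>k_c}v_j^2 .$$

3. ***Scaling laws.*** *Let $v_i\propto i^{-\beta}$ with $\beta>1/2$. If $n\ll k^{2\beta}d$, then $k_c\asymp(n/d)^{1/(2\beta)}$ and $\varepsilon^{\rm BO}\asymp(n/d)^{1/(2\beta)-1}$. If $n\gg k^{2\beta}d$, then $k_c=k$ and $\varepsilon^{\rm BO}\asymp kd/n$.*

The condition on $N$ is absent from [1]. It cannot be dropped.

**Proposition 2.** *Let $k\sim\gamma d$ with $0<\gamma<1$, and let $v_k>0$. There is a constant $A$ with the following property. For large $d$ and any $n_0\ge Ad/v_k^2$, some $n\in[n_0,n_0(n_0/d^2)^A]$ has $\varepsilon^{\rm BO}\le(1-\gamma/3)\,\varepsilon$ for every solution of (2).*

**Proposition 3.** *Replace (H3) by independent uniform unit rows, and let $n\asymp d^2$. Away from transitions, $\varepsilon^{\rm BO}=\varepsilon+o(1)$ for every readout. The lower bound in (3) also holds, as does the block bound for blocks of $\Theta(d)$ features.*

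## 3 Discussion

**Scope.** The condition $N=o(d^2)$ says that, for each $\eta>0$, only $o(d)$ features have $nv_i^2/d\ge\eta$. It holds throughout the feature-learning regime $n\ll k^{2\beta}d$ of item 3. There $\varepsilon\to0$, so the bounds in (3) agree wherever $m_\sigma$ is unique. The sum in (2) is then a Riemann sum asymptotic to $C(n/d)^{1/(2\beta)-1}$, so no transitions need to be excluded.

**Why the formula fails.** Once all features are well learned, (2) gives $\varepsilon\sim\Delta kd/n$. But an orthonormal family has only $kd-k(k+1)/2$ degrees of freedom. By Proposition 2, the discrepancy appears at polynomial $n$ for power laws, and at $n\asymp d^2$ for equal readouts.

**What makes the argument simple.** In [1], items 2 and 3 rest on item 1. Here they do not. For item 1, we reveal the features from strongest to weakest. The current feature is then the strongest one left, and a decoder can ignore the others. The matrix of overlaps never has to be controlled.

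## 4 Derivation of the main results

In the proofs we allow any $k\le d$ and $|v|\le2$.

### 4.1 Asymptotic Bayes-optimal error

**Lemma 4.** *Let $W,W'$ have orthonormal rows, and put $Q=WW'^\top$ and $F=f_W-f_{W'}$. For any nonnegative $v$:*

*(a) $\sum_jv_j^2(1-\max_i|Q_{ij}|)\le\|F\|^2\le C\sum_iv_i^2|w_i-w_i'|^2$.*

*(b) The variables $F(x)^2/\|F\|^2$ and $f_W(x)^2/|v|^2$ are uniformly integrable over all $d,k,v,W,W'$.*

*Proof.* (a) We have $\|F\|^2=2|v|^2-2\sum_{i,j}v_iv_jg(Q_{ij})$. The rows and columns of $Q$ have norm at most $1$, and
$$2v_iv_j|g(Q_{ij})|\le(v_i^2+v_j^2)|Q_{ij}|^3.\tag{4}$$
This gives the lower bound. It also bounds the off-diagonal terms by $2\sum_iv_i^2(1-Q_{ii}^2)$. The upper bound follows, since $2(1-g(Q_{ii}))\le g'(1)|w_i-w_i'|^2$.

(b) Take $|v|=1$. The weights $v_iv_jQ_{ij}^2$ sum to at most $1$. Let $T$ equal $Q_{ij}$ with these probabilities, and $0$ otherwise. The Hermite component of $F$ of degree $\ell$ satisfies
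$$\|F_\ell\|^2=2a_\ell\,\mathbb E[1-T^{\ell-2}].$$
For positive integers $a,b$ of equal parity, $1-T^a\le2a(1-T^b)$. Comparing with the lowest degree of the same parity present in $\sigma$ gives $\|F_\ell\|^2\le C\ell a_\ell\|F\|^2$. Since $\sum\ell a_\ell<\infty$, the high degrees of $F/\|F\|$ are uniformly small in $L^2$. The low degrees are bounded in $L^4$ by hypercontractivity. The same truncation applies to $f_W$. ∎

**Upper bound.** We use the following theorem of Le Cam and Birgé [16], where $H$ is the Hellinger distance. Suppose that, for all $\rho\le r$, every ball of radius $r$ in a model $\mathcal M$ is covered by $(Cr/\rho)^D$ balls of radius $\rho$, with $D\ge1$. Then there is an estimator $\hat P\in\mathcal M$ which, from $n$ independent draws of any law $P$, achieves
$$\mathbb EH^4(P,\hat P)\le C'(H^2(P,\mathcal M)+D/n)^2.$$

Let $K=|\{i:nv_i^2\ge d\}|$, so that $N/n=Kd/n+\sum_{i>K}v_i^2$. Let $\mathcal M$ consist of the networks truncated to $K$ features. (If $K=0$, use the zero estimator.) Two regression functions differing by $F$ have $H^2=\mathbb E_x[1-e^{-F^2/8\Delta}]$. This is always $O(\|F\|^2)$, and it is $\Theta(\|F\|^2)$ within $\mathcal M$ by Lemma 4(b).

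If $f_W,f_{W'}\in\mathcal M$ are within distance $r$, Lemma 4(a) gives
$$\sum_jv_j^2\min_{i,\pm}|w_j'\pm w_i|^2\le2r^2.$$
So $(v_jw_j')_{j\le K}$ lies in one of $(2K)^K\le2^{Kd}$ Euclidean balls of radius $\sqrt2\,r$. By the same lemma, $f_{W'}$ is a Lipschitz function of this vector. The covering condition therefore holds with $D=Kd$.

The triangle inequality through the truncated teacher now gives an estimator whose $L^2$ error has fourth moment $O((N/n)^2)$. A posterior sample has the same joint law with this estimator as the teacher does. Hence
$$\mathbb E\|f_{W^0}-f_{W^1}\|^4\le C(N/n)^2,\tag{5}$$
and $\varepsilon^{\rm BO}=\frac12\mathbb E\|f_{W^0}-f_{W^1}\|^2\lesssim N/n$.

**Lower bound.** This is a van Trees argument [17]. Complete $W$ to a Haar orthogonal matrix, with $v_i=0$ for $i>k$, and put $u_i=w_i\cdot x$. For $i<j$, let $\partial_{ij}$ be the derivative along the rotation of the pair $(w_i,w_j)$:
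$$\partial_{ij}f=v_i\sigma'(u_i)u_j-v_j\sigma'(u_j)u_i .$$
Since $\mu_1=\mu_2=0$, these functions are orthogonal, with squared norms $g'(1)(v_i^2+v_j^2)\asymp v_i^2$. So, given $W$, the scores $s_{ij}=\Delta^{-1/2}\sum_\mu z_\mu\partial_{ij}f(x_\mu)$ are uncorrelated and have variances $O(nv_i^2)$.

Let $\psi$ be the lowest nonzero Hermite component of $f$, of degree $\ell$, and let $c_i=(d+nv_i^2)^{-1}$. By Haar invariance, $\partial_{ij}\mathbb E[(\hat f-f,\partial_{ij}\psi)\mid W]$ has mean zero. Thus
$$\sum_{i<j}c_i\|\partial_{ij}\psi\|^2=\mathbb E\Big(\hat f-f,\ \sum_{i<j}c_is_{ij}\partial_{ij}\psi+\sum_{i<j}c_i\partial_{ij}^2\psi\Big).$$
The left side is of order $\sum_i(d-i)c_iv_i^2\asymp N/n$, because $c_iv_i^2$ is nonincreasing. The first sum on the right has mean squared norm $O(nd\sum_ic_i^2v_i^4)=O(N/n)$. For the second, use
$$\partial_{ij}^2\mathrm{He}_\ell(u_i)=\mathrm{He}_\ell''(u_i)\mathrm{He}_2(u_j)-\ell\,\mathrm{He}_\ell(u_i).$$
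The products are orthogonal for distinct pairs $\{i,j\}$, and $c_i\le c_j$ for $i<j$. So the second sum has squared norm $O(d^2\sum_ic_i^2v_i^2)=O(N/n)$. Cauchy–Schwarz gives $N/n\lesssim(\varepsilon^{\rm BO}N/n)^{1/2}$, as required.

**Items 2 and 3.** Any solution of (2) has $0\le\varepsilon\le1$. Hence $v_i^2\gtrsim d/n$ for $i\le k_c$, and $v_i^2\lesssim d/n$ for $i>k_c$. This proves item 2. Substituting $v_i^2\asymp i^{-2\beta}$ proves item 3. ∎

### 4.2 Feature overlaps and Bayes-optimal error

Give the student $m$ samples, the white-noise observation $\sqrt\tau f_W+Z$, and hints of bounded strengths $t_i$. Let $I(m,\tau)$ be the mutual information with $W$, and let $e(m,\tau)$ be the Bayes error on $f_W$. Define
$$P(m,\tau)=\min_q\Big\{mh(\mathcal E(q))+\frac\tau2\mathcal E(q)+\frac d2\sum_i\big[t_i(1-q_i)+\kappa(q_i)\big]\Big\}.$$
Appendices A–D prove the following formula.

**Proposition 5.** *Suppose $d\lesssim N\ll d^2$, and that only features with $nv_i^2\asymp d$ carry hints. For $m\asymp n$ and $\tau=O(n)$,*
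$$I(m,\tau)=P(m,\tau)-c_\star+o(N),\qquad c_\star=\tfrac12\sum_ii\,\ln_+(nv_i^2/d).$$

The offset $c_\star$ cancels in every difference below.

**One more sample.** Let $F=f_{W^0}(x)-f_{W^1}(x)$, so that $\mathbb EF^2=2e$. By Lemma 6(c), one more sample adds information between $\mathbb E[F^2e^{-F^2/4\Delta}]/4\Delta$ and $h(e)$.

The bound (5) holds whenever $m+\tau\gtrsim n$. Indeed, its proof also applies to $\lfloor\tau\rfloor$ copies of $f_W+Z$, for which $H^2=1-e^{-\|F\|^2/8}$. Splitting at $|F|=M\|F\|$ and using Lemma 4(b), we get
$$\mathbb E[F^2(1-e^{-F^2/4\Delta})]\le o_M(1)\,N/n+CM^4(N/n)^2.$$
Hence, for some function $\omega$ with $\omega(0+)=0$,
$$\frac e{2\Delta}-\omega\Big(\frac Nn\Big)\frac Nn\le I(m+1,\tau)-I(m,\tau)\le h(e).\tag{6}$$

**The error.** Use no hints, and put $n_\pm=(1\pm\delta)n$. The function $P(\cdot,0)$ is concave with supergradient $h(\varepsilon(m))$, and $e(m,0)$ is nonincreasing. Summing the upper bound in (6) from $n$ to $n_+$ and using Proposition 5 gives
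$$\varepsilon^{\rm BO}\ge\varepsilon(n_+)-o(N/n).$$
For the reverse bound we may assume, along a subsequence, that $N\ll n$ or $N\asymp n$. In the first case, summing the lower bound in (6) from $n_-$ to $n$ gives $\varepsilon^{\rm BO}\le\varepsilon(n_-)+o(N/n)$.

In the second case, let $Y=\sqrt{\eta n}f_W+Z$, which carries $O(\eta n)$ nats. By the chain rule, some $m\in[n_-,n]$ satisfies
$$I(y_{m+1};Y\mid x_{\le m+1},y_{\le m})=O(\eta/\delta).$$
Pinsker's inequality and the uniform integrability of $y_{m+1}^2$ show that $Y$ moves the predictive mean by $o_\eta(1)$ in $L^2$. Thus $e(m,0)\le e(m,\eta n)+o_\eta(1)$. By concavity in $\tau$ and Proposition 5,
$$\tfrac12\eta n\,e(m,\eta n)\le I(m,\eta n)-I(m,0)\le\tfrac12\eta n\,\varepsilon(m)+o(n).$$
Letting $\eta\to0$ gives $\varepsilon^{\rm BO}\le\varepsilon(n_-)+o(N/n)$ again. Now let $\delta\to0$. Since $\varepsilon^{\rm BO}\asymp N/n$, we obtain $\varepsilon^{\rm BO}\sim\varepsilon$.

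**Stability.** Suppose another potential of the same form is within $O(\delta n)$ of $P(\cdot,0)$ on $[n/2,2n]$. Comparing chords of length $\sqrt\delta\,n$ shows that its minimizers have error $\varepsilon'=\varepsilon+o_\delta(1)$, away from transitions.

**Lower bound on an overlap.** The case $s=0$ is trivial, so first let $0<s<\infty$. Add $k'=\lceil\delta N/d\rceil$ features of weight $v_i$, and raise the dimension to $d+k'$. Revealing the new features returns exactly the original problem. So this change can only lower the overlap of feature $i$.

Give the same hint to each feature in the set $S$ formed by $i$ and the new features. By symmetry they have a common overlap $q'$. Let $q$ minimize the enlarged potential without hints. Concavity in $t$ and Proposition 5 give
$$\tfrac12td\,|S|(1-q')\le I_{\rm hints}-I_{\rm no\ hints}\le\tfrac12td\sum_{j\in S}(1-q_j)+o(N).$$
Here $d|S|\ge\delta N$, and $q$ solves (2) for the enlarged network. Its potential lies between $P$ and $(1+k'/d)P+O(nk'v_i^2)$, and $P=O(n)$, so stability applies. Letting $\delta\to0$ proves the lower bound in (3).

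If $s=\infty$, the student can shrink the labels and add noise to produce any finite $s$. The same argument, using only $\varepsilon'\le4$, gives $q_i^{\rm BO}=1$.

**Upper bounds on overlaps.** Let $s<\infty$. Reveal the $o(d)$ features $j\ne i$ with $nv_j^2\ge d$. Reveal also the sign and the frame in the reflection construction of Appendix C, applied to $w=w_i$. By (9), the other features then contribute a known function plus a remainder of mean square $O(N/(nd))=o(d/n)$.

By Lemma 6(a), deleting this remainder changes the information by $o(d)$. Proposition 5 with $k=1$ shows that the information is $\frac d2\phi(s/\Delta,t)+o(d)$, with $\phi$ as in Appendix C. (If $s=0$, delete feature $i$ too and use (8).) Concavity in $t$ bounds the limiting error on $w_i$ from below by
$$\frac{\phi(s/\Delta,2t)-\phi(s/\Delta,t)}t\ \ge\ 1-m_\sigma^+(s/\Delta)-o_t(1).$$

For the block bound, put hints on the whole block, which only raises its overlaps. Apply the same difference quotient to Proposition 5. The hints change the potential by $O(tn)$, so stability finishes the proof of item 1. ∎

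### 4.3 Proof of Proposition 2

Let $D=\sum_{i\le k}(d-i)\sim(1-\gamma/2)kd$. Lemma 6(a), the chain rule, (10) and Jensen's inequality give
$$I(m,0)\le I(0,m/\Delta)\le\sum_i\frac{d-i}2\ln\Big(1+\frac{Cmv_i^2}{d-i}\Big)+o(d^2)\le\frac D2\ln\Big(1+\frac{Cm}D\Big)+o(d^2).$$
Fix a small $\delta$ and then a large $A$. Note that $n_0\ge Akd$. If $m\,e(m,0)\ge(1+2\delta)\Delta D$ on $[n_0,n_1)$, then (6) gives
$$I(n_1,0)\ge(1+\delta)\tfrac D2\ln(n_1/n_0).$$
This forces $n_1\le n_0(Cn_0/d^2)^{1/\delta}$. So some $n$ in the stated range has $n\varepsilon^{\rm BO}\le(1+2\delta)\Delta D$. By (1), every solution of (2) at this $n$ has $n\varepsilon\ge(1-\delta)\Delta kd$. ∎

## 5 Conclusion and limitations

Items 2 and 3 of Result 1 in [1] hold as stated, and Section 4.1 is their entire proof. Item 1 is false in its stated generality. Theorem 1 and Proposition 3 give corrected versions.

When $\bar\varepsilon>0$, we prove the predicted lower bound for each overlap, but the matching upper bound only for block averages. We do not find the sharp error for orthonormal features with $N\asymp d^2$. We also do not treat the removal of a linear part of $\sigma$, or the two-hidden-layer result of [1].

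## Appendix A. Gaussian channels

Suppose an observation includes $\sqrt\tau\,a(W)+Z$, with $Z$ white noise. Let $I$ be its information and $e$ the Bayes error on $a$. Then [13, 14]
$$\partial_\tau I=e/2,\qquad\partial_\tau e=-\mathbb E(\bar a^0,\bar a^1)^2.\tag{7}$$
For a bounded Hilbert-valued function $A$ of $W$, write $\mathcal I(A)=I(W;A+Z)$.

**Lemma 6.** *Let $A'$ be an independent copy of $A$.*

*(a) With the posterior taken given $A+Z$,*
$$\mathcal I(B)-\mathcal I(A)\le\tfrac14\mathbb E\big[\|B^0-B^1\|^2-\|A^0-A^1\|^2\big].$$
*In particular, $|\mathcal I(A)-\mathcal I(B)|^2\le\mathbb E\|A-B\|^2\,\mathbb E\|A+B\|^2$.*

*(b) $0\le\frac12\mathbb E\|A\|^2-\mathcal I(A)\le\ln\mathbb Ee^{(A,A')}$.*

*(c) For real $A$, $\frac14\mathbb E[(A-A')^2e^{-(A-A')^2/4}]\le\mathcal I(A)\le\frac12\ln(1+\operatorname{Var}A)$.*

*Proof.* (a) The function $s\mapsto\mathcal I(\sqrt{1-s}\,A\oplus\sqrt s\,B)$ has second derivative $-\frac12\mathbb E\big[((\bar B^0,\bar B^1)-(\bar A^0,\bar A^1))^2\big]$, by the Hessian formula of [8, 14]. So it lies below its tangent at $0$. The second claim follows by Cauchy–Schwarz.

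(b) The middle term is the relative entropy of $A+Z$ with respect to $Z$. The last term is their Rényi divergence of order two.

(c) The upper bound is the Gaussian maximum-entropy bound. Let $p_A$ be the density of $\mathcal N(A,1)$ and let $p=\mathbb Ep_A$. By (7), $\mathcal I(A)$ is at least half the Bayes error, that is, at least $\frac14\mathbb E[(A-A')^2\int p_Ap_{A'}/p]$. By Cauchy–Schwarz the integral is at least $(\int\sqrt{p_Ap_{A'}})^2=e^{-(A-A')^2/4}$. ∎

If $B$ also depends on an observed variable independent of $W$, we may average (a) over that variable. Averaging over the inputs gives $I(m,\tau)\le I(0,\tau+m/\Delta)$.

## Appendix B. An interpolation lemma

In this appendix the observation consists of $m$ conditionally i.i.d. pieces, the channel $\sqrt\tau\,a(W)+Z$ with $\|a\|^2\le M$, and fixed side information. Write $I(m,\tau)$ for its information and $e(m,\tau)$ for the error on $a$. Let $\Lambda$ be the information density, so that $I=\mathbb E\Lambda$.

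**Lemma 7.** *Let $h$ be any fixed concave, nondecreasing $C^1$ function on $[0,M]$. Suppose that, for $m\le n$ and $\tau=O(n)$:*

*(A) $\operatorname{Var}\Lambda=o(n^2)$.*

*(B) $I(m+1,\tau)-I(m,\tau)$ is bounded. It equals $h(e)+o(1)$ along every sequence on which $\chi:=\mathbb E\big|\|\bar a^0\|^2-e\big|+\mathbb E|(\bar a^0,\bar a^1)|\to0$.*

*Then*
$$I(n,\tau)=\min_{x\in[0,M]}\big\{I(0,\tau+2nh'(x))+n[h(x)-xh'(x)]\big\}+o(n).$$

*Proof.* We first show that $\chi$ has average $o(1)$ over $\tau\in[0,Cn]$, uniformly in $m$. For its second term, integrate (7).

For the first term, realize the channel as $\tau a+B_\tau$ with $B$ a Brownian motion, and let $\hat a_\tau$ be the posterior mean. Girsanov's formula gives, as in [12],
$$d\Lambda=\tfrac12\|a-\hat a_\tau\|^2d\tau+(a-\hat a_\tau,dB_\tau).$$
Choose $b=o(n)$ with $b^2\gg1+\sup\operatorname{Var}\Lambda$. Then $b^{-1}\int_\tau^{\tau+b}\|a-\hat a_s\|^2ds$ has variance $o(1)$. Since $\hat a$ is a martingale, this variable differs from $\|a-\hat a_\tau\|^2$ by $O((e(m,\tau)-e(m,\tau+b))^{1/2})$ in $L^1$. That bound has average $O(\sqrt{b/n})$, which proves the claim.

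By (B) and (7), for bounded $\theta\ge0$,
$$I(m+1,s)-I(m,s+2\theta)=h(e(m,s))-\theta\,e(m,s)+O(r_m(s)),$$
where $r_m$ has average $o(1)$ over $[0,Cn]$, uniformly in $m$.

Draw $\tau_n$ uniformly from $[\tau,\tau+\eta n]$. Going downwards in $m$, put $e_m=e(m,\tau_{m+1})$ and $\tau_m=\tau_{m+1}+2h'(x_m)$. We use either a constant $x_m=x$ or the adaptive choice $x_m=e_m$. In both cases the increment is nondecreasing in $\tau_{m+1}$, so every $\tau_m$ has density at most $1/(\eta n)$. Summing over $m$, up to an error $o(n)$ in $L^1$,
$$I(n,\tau_n)=I(0,\tau_0)+\sum_{m<n}[h(e_m)-h'(x_m)e_m].$$
The constant choice gives the upper bound, by concavity of $h$. The adaptive choice gives the lower bound, by Jensen's inequality for the concave function $I(0,\cdot)$. Finally let $\eta\to0$, using that $I$ is Lipschitz in $\tau$. ∎

A concave function is the minimum of its tangents. So if $I(0,s)=\min_q\{\frac s2E(q)+R(q)\}+o(n)$ with $0\le E\le M$, the lemma simply adds $nh(E(q))$ inside the minimum.

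**Checking (A).** In Appendices C and D, rotation invariance makes the law of $\Lambda$ given $W$ independent of $W$. Split each Gaussian channel into copies of bounded strength. The observation then has $O(n)$ conditionally independent pieces $\xi$, whose log-likelihood ratios are bounded in $L^2$.

Deleting a piece changes $\Lambda$ by $X=\ln[p(\xi\mid W)/p(\xi\mid\text{rest})]$. We have $\mathbb Ee^{-X}=1$, and Jensen's inequality bounds $X$ above by an average of log-likelihood ratios. Thus $\mathbb EX^2=O(1)$. The Efron–Stein inequality gives $\operatorname{Var}\Lambda=O(n)$.

## Appendix C. The strongest feature

Define
$$\phi(\lambda,t)=\min_q\{\lambda(1-g(q))+t(1-q)+\kappa(q)\}.$$
Then $\phi(0,t)=\ln(1+t)$, and $\phi(\lambda,0)=\lambda$ for $\lambda\le\frac12$. As $\lambda\to\infty$ the minimizer tends to $1$, so $\phi(\lambda,0)=\ln(g'(1)\lambda)+o(1)$.

**A feature alone.** Let $w$ be uniform on $S^p$, and put $J(\lambda,t)=\mathcal I(\sqrt{\lambda p}\,\sigma_w\oplus\sqrt{tp}\,w)$. We claim that
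$$J(\lambda,t)=\tfrac p2\phi(\lambda,t)+o(p)\tag{8}$$
for bounded $\lambda,t$, and uniformly over all $t\ge0$ when $\lambda=0$.

For $\lambda=0$, the vector $U=\sqrt{tp}\,w+Z$ is isotropic. Its differential entropy is that of $|U|$, plus $p\,\mathbb E\ln|U|$, plus a constant. The variable $|U|$ has variance at most $1$. Its density is the Gaussian surface area of a sphere, which is at most $p+1$. So its entropy is $O(\ln p)$. Gaussian concentration gives $\mathbb E\ln|U|=\frac12\ln(p(1+t))+o(1)$ uniformly in $t$. Subtracting the case $t=0$ proves the claim.

For bounded $\lambda$, apply Lemma 7 with $n=p$, $a=w$, pieces $\sqrt\lambda\,\sigma_w+Z$, and the function $x\mapsto\frac\lambda2(1-g(1-x))$. If $\chi\to0$, then $w^0\cdot w^1=1-e+o(1)$ in probability. Hence $(\bar\sigma_{w^0},\bar\sigma_{w^1})\to0$ in probability, and $\mathbb E\|\bar\sigma_w\|^2=1-g(1-e)+o(1)$. Lemma 6(b), applied under the posterior, gives (B).

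**Lemma 8.** *Let $w=w_0,w_1,\dots,w_p$ be a Haar basis of $\mathbb R^{p+1}$. Let $b_0=1$, $0\le b_j\le1$ and $\sum b_j^2=o(p)$. Observe*
$$Y=\sqrt{\lambda p}\sum_jb_j\sigma_{w_j}+Z,\qquad U=\sqrt{tp}\,w+Z',$$
*together with bounded hints on $o(p)$ other features. Suppose that $\lambda,t$ are bounded, or that $\lambda\to\infty$ and $t=0$. Then the information $I_w$ about $w$ is $\frac p2\phi(\lambda,t)+o(p)$.*

*Proof. Upper bound, by reflection.* Fix a unit vector $\nu$ and reveal the sign of $w\cdot\nu$, say positive. This costs $\ln2$. On this hemisphere, the reflection $R_w$ exchanging $w$ and $-\nu$ satisfies $\|R_w-R_{w'}\|_F\le C|w-w'|$.

The vectors $o_j=R_ww_j$, $j\ge1$, form a Haar frame of $\nu^\perp$ independent of $w$. Reveal them too. By Lemma 4(a),
$$\mathbb E_o\Big\|\sum_{j\ge1}b_j(\sigma_{R_wo_j}-\sigma_{R_{w'}o_j})\Big\|^2\le\frac Cp\sum_{j\ge1}b_j^2\,|w-w'|^2.\tag{9}$$
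The other hints likewise add $o(p)|w-w'|^2$ to the mean squared distance between signals. Lemma 6(a) gives $I_w\le\ln2+J(\lambda,t+o(1))$ for bounded $\lambda$. For $\lambda\to\infty$ it gives $I_w\le\ln2+J(0,(g'(1)+o(1))\lambda)$. Now use (8).

Without hints, and with no condition on $\sum b_j^2$, the same argument gives
$$I_w\le\tfrac p2\ln(1+C\lambda)+o(p).\tag{10}$$

*Lower bound for bounded $\lambda$.* For any function $L(u)$ computed from the data, nonnegativity of relative entropy gives
$$I_w\ge\mathbb E\Big[L(w)-\ln\int e^{L(u)}du\Big],\tag{11}$$
where $du$ is the uniform law. Take $L(u)=\sqrt{\lambda p}\,(Y,\sigma_u)+\sqrt{tp}\,U\cdot u$, which ignores the other features. Its noise part $X(u)$ is an isotropic Gaussian field, and $\mathbb EL(w)=p(\lambda+t)$. For a unit vector $\zeta$, put
$$\mathcal Z_\zeta=\int e^{p[\lambda g(u\cdot\zeta)+t\,u\cdot\zeta]+X(u)}du.$$
By isotropy, $J(\lambda,t)=p(\lambda+t)-\mathbb E\ln\mathcal Z_\zeta$ for every $\zeta$.

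Let $\mathcal N$ be a $\delta$-net of the unit vectors having at most $\delta^{-2}$ nonzero coordinates in the basis $(w_j)$. It has size $p^{O_\delta(1)}$. Given $u$, let $\rho$ be the norm of its coordinates that exceed $\delta$ in absolute value. Then
$$\sum_jb_jg(u\cdot w_j)\le g(\rho)+\delta,\qquad u\cdot w\le\rho+\delta,$$
and some $\zeta\in\mathcal N$ has $u\cdot\zeta\ge\rho-\delta$. Therefore $\int e^L\le e^{C\delta p}\sum_{\zeta\in\mathcal N}\mathcal Z_\zeta$.

Each $\ln\mathcal Z_\zeta$ is an $O(\sqrt p)$-Lipschitz function of the noise. So their expected maximum exceeds their common mean by $O_\delta(\sqrt{p\ln p})$. Letting $\delta\to0$ gives $I_w\ge J(\lambda,t)-o(p)$.

*Lower bound for $\lambda\to\infty$.* We use the Sudakov–Fernique comparison, whose interpolation proof [18] gives the following form. Enlarging the mean squared increments of a centred Gaussian field $X$ increases both $\mathbb E\sup X$ and $\mathbb E\ln\int e^{c(u)+X(u)}du$, for deterministic $c$.

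Since $\|\sigma_u-\sigma_{u'}\|^2\le g'(1)|u-u'|^2$, comparison and Gaussian concentration show that the event
$$G=\{\sup\nolimits_u|(Z,\sigma_u)|\le\delta\sqrt{\lambda p}\}$$
fails with probability at most $e^{-c_\delta\lambda p}$.

On $G$, the observable set $\{u:(Y,\sigma_u)\ge(1-\delta)\sqrt{\lambda p}\}$ contains $w$ and lies within $2\sqrt\delta$ of $\{\pm w_j\}$. A maximal $5\sqrt\delta$-separated subset of it has at most $2p+2$ points, one of them within $5\sqrt\delta$ of $w$. Reveal which one, or that $G$ fails. This costs $O(\ln p)$.

There is $\theta=1-o_\delta(1)$ such that
$$1-\sum_jb_jg(u\cdot w_j)\ge\theta g'(1)(1-u\cdot w)\qquad\text{for }|u-w|\le10\sqrt\delta,$$
because the terms $j\ge1$ total at most $|u-w|^3$. Apply (11) with $L(u)=\theta\sqrt{\lambda p}\,(Y,\sigma_u)$, restricted to the ball of radius $5\sqrt\delta$ around the revealed point. Off $G$, take $L=0$. With $r=\theta^2g'(1)\lambda$, we obtain
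$$I_w\ge-\mathbb E[\Xi\,\mathbf 1_G]-O(\ln p),\qquad\Xi=\ln\int e^{-rp(1-u\cdot w)+\theta\sqrt{\lambda p}(Z,\sigma_u-\sigma_w)}du .$$
Since $\Xi=O(\lambda p)$ in $L^2$, dropping the indicator costs $o(1)$. Comparison with the field $\sqrt{rp}\,Z'\cdot(u-w)$ gives $-\mathbb E\Xi\ge J(0,r)$. Use (8) and let $\delta\to0$. ∎

## Appendix D. Proof of Proposition 5

**White noise only.** Let $m=0$ and $\tau\asymp n$. For small fixed $\eta$, let $K=|\{i:nv_i^2\ge\eta d\}|$. Then $K\le N/(\eta d)=o(d)$, and the first $K$ features include all hinted ones.

Apply the chain rule in the order $w_1,w_2,\dots$. For $i\le K$, Lemma 8 applies with $p=d-i$ and ratios $v_j/v_i$, since $\sum_{j\ge i}v_j^2/v_i^2\le N/(\eta d)$. Uniformly in $i\le K$, the $i$-th term is
$$\frac{d-i}2\,\phi\Big(\frac{\tau v_i^2}d,t_i\Big)+o(d)=\frac d2\,\phi\Big(\frac{\tau v_i^2}d,t_i\Big)-\frac i2\ln_+\frac{nv_i^2}d+o(d).$$
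These errors sum to $o(N)$.

Let $V=\sum_{i>K}v_i^2\le N/n$. The remaining features contribute $\tau V/2$ to $P$. By Lemma 6(b), (4) and Cauchy–Schwarz, their information differs from $\tau V/2$ by at most $\ln\mathbb Ee^{\tau\Gamma}$. Here
$$\Gamma=\sum_{i>K}v_i^2\max_j|Q_{ij}|,$$
and $Q$ is a Haar orthogonal matrix of size $d-K$.

An $L$-Lipschitz function $\Gamma$ on $SO(p)$ satisfies $\ln\mathbb Ee^{\tau\Gamma}\le\tau\mathbb E\Gamma+C\tau^2L^2/p$ [20]. Our $\Gamma$ is invariant under sign changes, so this applies, with $L^2\le\sum_{i>K}v_i^4\le\eta dV/n$. The difference is therefore $O(N(\sqrt{\ln d/d}+\eta))$. Letting $\eta\to0$ gives
$$I(0,\tau)=P(0,\tau)-c_\star+o(N).\tag{12}$$

It remains to exchange samples for white noise. Along subsequences there are two cases.

**The case $N\ll n$.** By (6) and concavity in $\tau$, replacing one sample by white noise of strength $1/\Delta$ gains at most $o(N/n)$. Replacing all samples and using the reverse bound from Appendix A gives
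$$I(m,\tau)=I(0,\tau+m/\Delta)+o(N).$$
The same identity holds for $P$. Indeed, its minimizers have $\mathcal E(q)=O(N/n)$, by the tangent argument of Section 2 and (1), and $h(x)=x/2\Delta+O(x^2)$. Now use (12).

**The case $N\asymp n$.** Put $r=\lceil\sqrt{n/d}\,\rceil$. Choose a centred smooth $\tilde\sigma$ with bounded first and second derivatives and $\|\sigma-\tilde\sigma\|\le\delta$. Set
$$a=\sum_{i>r}v_i\tilde\sigma_{w_i}.$$
Revealing $w_1,\dots,w_r$ to accuracy $1/r$ costs $O(rd\ln r)=o(n)$. Afterwards $f_W-a$ is within $2\delta+o(1)$ of a known function. By Lemma 6(a), replacing $f_W$ by $a$ changes each information we need by $O(\delta n)+o(n)$. In view of (12) and Lemma 7, it only remains to check (B) for $a$.

As a function of $x$, $a$ has bounded gradient, and its Hessian has operator norm $O(v_{r+1})=o(1)$. The same holds for $\bar a^0$ and $\bar a^0-\bar a^1$. The second-order Poincaré inequality [19] states that a centred function $G$ of a standard Gaussian vector, with variance $s^2$, satisfies
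$$d_{\rm TV}(G,\mathcal N(0,s^2))\le2\sqrt5\,s^{-2}\sup|\nabla G|\,\sup\|\nabla^2G\|_{\rm op}.$$
Hence $\mathbb E_x\exp(\mathrm iuG)=\exp(-u^2\|G\|^2/2)+o(1)$ for both functions, the case of vanishing variance being trivial. If $\chi\to0$, expanding the square with two posterior samples gives
$$\mathbb E\,\big|\langle\exp(\mathrm iu\bar a(x))\rangle-\exp(-u^2e/2)\big|^2\to0\qquad\text{for every }u,$$
where $\langle\cdot\rangle$ is the posterior average.

So the centred predictive law approaches $\mathcal N(0,e)$ weakly, in probability. Lower semicontinuity of mutual information and Fatou's lemma show that one more sample adds at least $h(e)-o(1)$. By Lemma 6(c) it adds at most $h(e)$. This is (B). ∎

## Appendix E. Independent features

To prove Proposition 3, we show that $I=P+o(n)$ when $k\le2d$ and $n\asymp d^2$. The event
$$\Omega=\{\|W\|_{\rm op}\le3,\ \max\nolimits_{i\ne j}|w_i\cdot w_j|\le d^{-1/3}\}$$
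fails with superpolynomially small probability. All quantities below have polynomial moment bounds, so its complement is negligible.

**White noise.** Use the chain rule, and put $\lambda_i=\tau v_i^2/(d-1)$. Revealing all other rows bounds the $i$-th term by $J(\lambda_i,t_i)$. Since $\sum\lambda_i=O(d)$, features with $\lambda_i>M$ contribute $O(d^2\ln M/M)$ to both $I$ and $P$.

For the other features, repeat the net argument of Lemma 8. On $\Omega$, a unit vector has overlap above $\delta$ in absolute value with at most $9\delta^{-2}$ rows. These rows are orthonormal up to $o(1)$, and the remaining rows contribute at most $9\delta$. Take the net in the spans of such sets of rows. Also $\mathbb EL(w)=p(\lambda+t)+o(p)$, because $\sum_{j\ne i}\mathbb E|w_i\cdot w_j|^3\to0$. This gives the matching lower bound. Letting $M\to\infty$ yields $I(0,\tau)=P(0,\tau)+o(n)$.

**Samples.** Condition the prior on $\Omega$. Entrywise powers of $WW^\top$ have norm at most $9$. Hence $\|\sum v_i\psi(w_i\cdot x)\|\le3|v|\,\|\psi\|$ for every centred $\psi$. The last case of Appendix D now applies. The only new point is that (A) also requires a variance bound for $\mathbb E[\Lambda\mid W]$.

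Given the inputs, the observation has the form $A(W)+Z$. The relative entropy of $\alpha+Z$ with respect to this mixture is a nonnegative function of $\alpha$, with Hessian at most the identity. Its square root is therefore $1$-Lipschitz. Averaging over the inputs shows that $\mathbb E[\Lambda\mid W]^{1/2}$ is $O(\sqrt n)$-Lipschitz in $W$ for the Frobenius norm. It is also $O(\sqrt n)$ on $\Omega$. The Poincaré inequality on a product of spheres gives $\operatorname{Var}\mathbb E[\Lambda\mid W]=O(n^2/d)$, as needed.

**Conclusion.** The arguments of Section 4.2 for $N\asymp n$ now give the error and the two overlap bounds, with $n$ in place of $N$. Uniform integrability of the squared labels follows from the norm bound above and Hermite truncation. Adding features requires no change of dimension. ∎
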